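# Near-Minimal Abstractions for Hierarchical Control of Smooth Nonlinear Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation-based hierarchical control (ASHC) replaces a large plant by a small abstract system. The plant must be able to track the abstraction, and the abstraction must reproduce every output of the plant. Existing nonlinear designs do not say how small such an abstraction can be. We study this question for smooth input-affine plants with bounded inputs and a compact reachable set. We assume that the dependence of the output on the initial state fades exponentially, together with $k+1$ Lie derivatives, where $k\ge10$. Let $\dim_\delta$ be the box-counting dimension, at scale $\delta$, of the reachable set as seen from the output. For every small $\varepsilon$ we construct a state-constrained abstraction with an exact $m$-relation, a simulation function of precision $\varepsilon$, condition number polynomial in $1/\varepsilon$, and order $O(1+\dim_{\varepsilon^{1+\theta}})$, where $\theta=11/(k-9)$. Conversely, every polynomially conditioned abstraction with an input-preserving interface has order $\Omega(\dim_{2\varepsilon})$. No constant depends on the order of the plant. We also give bilinear plants for which the construction has order $\varepsilon^{-o(1)}$, whereas linear reconstruction of the state requires order $\varepsilon^{-1/9}$.

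## I. Introduction

The cost of synthesising a controller for a rich specification grows quickly with the number of states. The ASHC technique of Girard and Pappas [1] moves the synthesis to a low-order *abstract system* and transfers the result to the *concrete system* through an interface. Two properties justify this step. A simulation function bounds the output discrepancy, and the $m$-relation ensures that no output behaviour of the concrete system is lost.

Constructions are known for linear systems [1], [2] and for particular nonlinear structures [3], [4]. Niu, Girard and Scarciotti [5] recently gave sufficient conditions for nonlinear input-affine systems, in the form of two invariance equations. They point out that it is difficult to ensure that both equations can be solved together.

This leaves open a basic question: for a given plant and precision, how many states does an abstraction need? Realisation theory answers the analogous question for exact models [6], and Hankel singular values answer it for linear model reduction [7]. To our knowledge, no corresponding quantity has been identified for nonlinear ASHC.

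In this paper, we identify one for input-affine plants with bounded inputs and smoothly fading memory (Assumption 1, with smoothness order $k\ge10$). Let $N(\delta)$ be the number of classes of reachable states needed to predict all future outputs within $\delta$, and let $\dim_\delta=\log N(\delta)/\log(1/\delta)$. Consider abstractions of precision $\varepsilon$ with an input-preserving interface and condition number at most $\varepsilon^{-a}$, where $a$ is a sufficiently large constant. For small $\varepsilon$, we prove that their least order $\hat n^*$ satisfies

$$
\frac{\dim_{2\varepsilon}}{4a+4}\;\le\;\hat n^*\;\le\;C\big(1+\dim_{\varepsilon^{1+\theta}}\big),\qquad \theta=\frac{11}{k-9}. \tag{1}
$$

Both bounds hold for each individual plant, and $C$ does not depend on its order. They agree up to a constant factor when, for example, $\dim_\delta$ grows like a power of $\log(1/\delta)$. The restriction on the interface can be dropped if the output includes first-order actuator states.

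The main contribution is the upper bound. It implies that any well-conditioned reduced-order model can be replaced by an abstraction that meets both ASHC requirements. The price is a constant factor in the order and a change of precision from $\delta$ to $\delta^{1/(1+\theta)}$.

The closest result that we know is static. Cohen, DeVore, Petrova and Wojtaszczyk [8] showed that metric entropy governs the best Lipschitz encoding and decoding of a compact subset of a Hilbert space. Our lower bound is a covering argument of the same kind. The upper bound faces two further difficulties. The distance induced by the output is not Hilbertian. More seriously, an abstract trajectory can switch arbitrarily often between concrete states with the same code, so that small decoding errors can accumulate. The decoder must therefore reconstruct velocities as well as states.

Among other related results, quotient constructions [9] preserve behaviours without bounding the discrepancy. Symbolic models [10] and their information-theoretic limits [11] concern finite state spaces. Fading-memory approximations [12] and random projections of reservoirs [13] provide neither an $m$-relation nor a bound that is optimal for each plant. Embeddings of dynamics [14], [15] concern attractors or manifolds of small exact dimension.

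The paper is organised as follows. Section II introduces the class of systems, and Section III formulates the problem. Section IV proves the lower bound, solves an approximate invariance equation, and derives (1). Section V presents an example, and Section VI concludes.

**Notation.** The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\partial p$ is the Jacobian of $p$. The Lie derivative along $f_i$ is $L_i$. For a word $I=i_1\cdots i_j$ of length $|I|=j$, we write $L_I=L_{i_1}\cdots L_{i_j}$, with the empty word giving the identity. Smooth means $C^\infty$, and logarithms are natural.

## II. Preliminaries

### A. Nonlinear Control Systems

The concrete system is

$$
\Sigma:\quad \dot{\mathbf x}=f(\mathbf x,\mathbf u)=\sum_{i=0}^{n_u}\mathbf u_if_i(\mathbf x),\qquad \mathbf y=h(\mathbf x),
$$

where $\mathbf u_0\equiv1$, and $f_i:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^{n_y}$ are smooth. Inputs are measurable, with values in a compact convex set $\mathbf U\subseteq[-1,1]^{n_u}$ with nonempty interior. We write $L_u=\sum_iu_iL_i$.

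We assume that $\Sigma$ is forward complete. The operating set $K$ is the closure of the set of states reachable from a fixed state $x^\circ$. It is forward invariant, and we assume that it is compact.

An *experiment* $\alpha=(t,\mathbf u,j)$ applies the input $\mathbf u$ for a time $|\alpha|:=t\ge0$ and then reads the $j$th output. Its result from the initial state $x$ is denoted by $y_\alpha(x)$. This is a smooth function of $x$.

### B. Notion of Fading Memory

**Assumption 1.** There are an integer $k\ge10$ and constants $B\ge1$, $\lambda>0$ such that

$$
\|h(x)\|_\infty\le B,\qquad |y_\alpha(x)-y_\alpha(z)|\le B\mathrm e^{-\lambda|\alpha|},\qquad |L_Iy_\alpha(x)|\le B\mathrm e^{-\lambda|\alpha|}
$$

for all $x,z\in K$, all experiments $\alpha$, and all words with $1\le|I|\le k+1$.

The assumption does not depend on the state coordinates. Contracting systems satisfy it uniformly in $n$.

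**Proposition 1.** Suppose that $\partial_xf+\partial_xf^\top\preceq-2\lambda I_n$ on $\mathbb R^n\times\mathbf U$. Suppose also that $f_i$, $h$ and their derivatives up to order $k+1$, regarded as multilinear maps, have norm at most $B_0$ on the convex hull of $K$. Then Assumption 1 holds with $B$ depending only on $k,n_u,\lambda,B_0$.

*Proof.* Trajectories with a common input approach each other at the rate $\mathrm e^{-\lambda t}$, and $K$ lies within $(n_u+1)B_0/\lambda$ of $x^\circ$. This gives the first two bounds.

Let $X_j(t)$ be the $j$th derivative of the flow with respect to the initial state. Then $\|X_1(t)\|\le\mathrm e^{-\lambda t}$. For $j\ge2$ we have $\dot X_j=\partial_xf\,X_j+R_j$ and $X_j(0)=0$, where each term of $R_j$ contains at least two factors $X_i$ with $i<j$. By induction, $R_j=O(\mathrm e^{-2\lambda t})$ and $X_j=O(\mathrm e^{-\lambda t})$. The chain rule gives the third bound. ∎

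In particular, after a linear change of coordinates, Assumption 1 holds for every $k$ for bilinear systems with a linear output and a common strict quadratic Lyapunov function. The Ćuk converter of [5] is one of these.

Below, $C,C_1,C_2,\dots$ denote constants that depend only on $k,B,\lambda,\mathbf U,n_y$, and $C$ may change from line to line. "Small" means smaller than a positive constant of this kind. We let $D$ be the number of words of length at most $k$.

### C. Standard Tools

We use the following facts. See [16] for the second and third.

* *Covering.* A ball of radius $R$ in $\mathbb R^r$, or its boundary, has a $\rho$-net with at most $(1+2R/\rho)^r$ points.
* *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.
* *John's theorem.* For every norm $|\cdot|$ on $\mathbb R^r$ there is $Q\succ0$ with $\nu^\top Q\nu\le|\nu|^2\le r\,\nu^\top Q\nu$ for all $\nu$.
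* *Mollification.* To mollify at radius $\omega$ in $\mathbb R^r$, we convolve with a product of rescaled copies of a fixed smooth probability density, each supported in $[-\omega/\sqrt r,\omega/\sqrt r]$. Suppose that a measurable map has oscillation at most $o$ on the ball of radius $\omega$ about $\xi$. Differentiating the kernel shows that the first two derivatives of its mollification at $\xi$ have norms at most $Cro/\omega$ and $Cr^2o/\omega^2$.

## III. Minimal-Order ASHC Problem: Formulation

### A. Precision and Conditioning

An abstract system of order $\hat n$ has the form

$$
\Sigma':\quad\dot{\boldsymbol\xi}=\phi(\boldsymbol\xi,\mathbf v),\qquad\boldsymbol\psi=\kappa(\boldsymbol\xi),\qquad \boldsymbol\xi(t)\in\mathbf V\subseteq\mathbb R^{\hat n},\quad \mathbf v(t)\in\mathbf U'.
$$

As in [5], the abstract controller is responsible for keeping the state in $\mathbf V$. The error bound in [5] is a gain $\gamma(\|v\|)$, which changes when $v$ is rescaled. To compare abstractions, we instead require a constant bound over an input set that is large enough to support the $m$-relation.

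**Definition 1.** The system $\Sigma'$ is an *$\varepsilon$-abstraction* of $\Sigma$ if the following requirements hold.

**(R1)** *Bounded output discrepancy.* There are a $C^1$ function $W$, a locally Lipschitz interface $u_w(\xi,x,v)\in\mathbf U$ and a constant $\eta>0$ such that, on $\mathbf V\times K\times\mathbf U'$,

$$
W\ge\|\kappa(\xi)-h(x)\|_\infty,\qquad \partial_\xi W\,\phi(\xi,v)+\partial_xW\,f(x,u_w)\le-\eta\,(W-\varepsilon).
$$

**(R2)** *$m$-relation.* There are a $C^1$ map $m$ defined near $K$, with $m(K)\subseteq\mathbf V$, and a continuous link $v=b(x)+c(x)u\in\mathbf U'$ such that, on $K\times\mathbf U$,

$$
\partial m(x)f(x,u)=\phi(m(x),v),\qquad h(x)=\kappa(m(x)).
$$

**(R3)** *Compatibility.* $W(m(x),x)\le\varepsilon$ for all $x\in K$.

Thus $\Sigma'$, started at $m(x)$, reproduces exactly every output of $\Sigma$ from $x$. In the other direction, $\Sigma$ follows each admissible output of $\Sigma'$ within $\varepsilon$ for all time.

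**Definition 2.** An $\varepsilon$-abstraction is *$\Lambda$-conditioned* if $\|\xi\|\le\Lambda$ on $\mathbf V$ and $\phi,\kappa,W$ are $\Lambda$-Lipschitz in $\xi\in\mathbf V$. It is *input-preserving* if $u_w(\xi,z,b(x)+c(x)u)=u$ for all $\xi\in\mathbf V$, $x,z\in K$ and $u\in\mathbf U$.

A condition number polynomial in $1/\varepsilon$ prevents a design from hiding many states in the remote digits of one real number.

### B. Observable Dimension

**Definition 3.** Let $d(x,z)=\sup_\alpha|y_\alpha(x)-y_\alpha(z)|$. Let $N(\delta)$ be the least number of sets of $d$-diameter at most $\delta$ that cover $K$. The *observable dimension* of $\Sigma$ at scale $\delta\in(0,1)$ is

$$
\dim_\delta=\frac{\log N(\delta)}{\log(1/\delta)}.
$$

The pseudometric $d$ is the bisimulation metric of [17] when transitions are labelled by inputs. It discounts weakly observable directions, while the restriction to $K$ discounts weakly reachable ones.

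**Problem 1.** Given $\Sigma$, $\varepsilon$ and $a>0$, estimate the least order $\hat n^*$ of an input-preserving, $\varepsilon^{-a}$-conditioned $\varepsilon$-abstraction.

## IV. Minimal-Order ASHC Problem: Solution

### A. Lower Bound

**Theorem 1.** Suppose that $\Sigma$ has a $\Lambda$-conditioned $\varepsilon$-abstraction of order $\hat n$.

(i) If the abstraction is input-preserving, then $N(2\varepsilon)\le(1+4\Lambda^2/\varepsilon)^{\hat n}$.

(ii) Suppose that Assumption 1 holds and that $n_u$ of the outputs form a vector $h^{\rm act}$ with $L_uh^{\rm act}=u-h^{\rm act}$. Then $N(C\varepsilon)\le(1+4\Lambda^2/\varepsilon)^{\hat n}$, whatever the interface.

*Proof.* The set $\mathbf V$ is covered by at most $(1+4\Lambda^2/\varepsilon)^{\hat n}$ sets of diameter at most $\varepsilon/\Lambda$. It therefore suffices to bound $d(x,z)$ when $\|m(x)-m(z)\|\le\varepsilon/\Lambda$. In this case (R3) gives $W(m(x),z)\le2\varepsilon$.

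Let $\mathbf x$ be the trajectory from $x$ under an input $\mathbf u$. By (R2), $m(\mathbf x)$ is an abstract trajectory. Let $\mathbf z$ be the trajectory from $z$ that the interface produces from it, and let $\mathbf u'$ be its input. By (R1),

$$
\|h(\mathbf x(t))-h(\mathbf z(t))\|_\infty\le2\varepsilon\qquad(t\ge0). \tag{2}
$$

In case (i) we have $\mathbf u'=\mathbf u$, so $d(x,z)\le2\varepsilon$.

In case (ii), the function $e=h^{\rm act}(\mathbf z)-h^{\rm act}(\mathbf x)$ satisfies $\|e\|_\infty\le2\varepsilon$ and $\dot e+e=\mathbf u'-\mathbf u$. Fix $t$ and $j$, and let $\alpha(s)$ be the experiment that applies $\mathbf u|_{[s,t]}$ and reads output $j$. Since $\partial_sy_{\alpha(s)}=-L_{\mathbf u(s)}y_{\alpha(s)}$ almost everywhere,

$$
h_j(\mathbf z(t))-y_{\alpha(0)}(z)=\sum_{i\ge1}\int_0^t(\dot e_i+e_i)\,g_i\,ds,\qquad g_i(s)=L_iy_{\alpha(s)}(\mathbf z(s)).
$$

Moreover, $\dot g_i=(L_{\mathbf u'}L_i-L_iL_{\mathbf u})y_{\alpha(s)}(\mathbf z(s))$. Assumption 1 gives $|g_i|+|\dot g_i|\le C\mathrm e^{-\lambda(t-s)}$, so integration by parts bounds the sum by $C\varepsilon$. Together with (2), this gives $d(x,z)\le C\varepsilon$. ∎

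**Remark 1.** The interface is restricted because feedback can cancel effects that $d$ records. Let $\mathbf U$ be the unit disc and $\dot y=-y+u_1\cos\vartheta+u_2\sin\vartheta$, where $\vartheta$ is generated by any subsystem. The interface $u_w=v(\cos\vartheta,\sin\vartheta)$ yields the scalar abstraction $\dot\xi=-\xi+v$, $|v|\le1$.

### B. Approximate Invariance Equation

This subsection uses neither stability nor invariance, and $K$ may be any nonempty compact set. Let $\mathbf E$ be a finite-dimensional normed space, let $F:\mathbb R^n\to\mathbf E$ be smooth, and let $k\ge10$. We impose the following conditions, for a constant $B_1$ and a small $\tau$.

**(H1)** On $K$, $\|h\|_\infty$, $\|L_ih\|_\infty$ and $\|L_IF\|_{\mathbf E}$, $|I|\le k+1$, are at most $B_1$.

**(H2)** For $x,z\in K$ and $|I|\le k$,
$$
\tau^{|I|}\|L_IF(x)-L_IF(z)\|_{\mathbf E}\le B_1\big(\|F(x)-F(z)\|_{\mathbf E}+\tau^{k+1}\big).
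$$

**(H3)** $K$ is the union of nonempty sets $K_1,\dots,K_N$ with $\operatorname{diam}F(K_j)\le B_1\tau^{k+1}$ and $\log N\le\tau^{-2}$.

Constants may now depend on $B_1$, but not on $\mathbf E$. Put

$$
s=\left\lceil\frac{2\log(2N)}{\log(1/\tau)}\right\rceil,\qquad\omega=\tau^{4k}.
$$

Then $s\le\tau^{-2}$ and $2N\le\tau^{-s/2}$.

We first approximate $F$, together with its velocity, by blending at most $s$ projections of rank at most $D$. The weights must vary slowly along trajectories. This requirement is inspired by the long thin covers of flow spaces in [18]. We obtain it from a metric that compares the spans of the Lie derivatives of $F$. To limit the overlaps, we use the exponential random shifts of [19] and their order-statistics estimate.

**Lemma 1.** Under (H1)–(H3), there are

* a smooth map $\chi=(\chi_1,\dots,\chi_N)$, defined near $K$, with $\|\chi\|=1$;
* sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ of size at most $s$;
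* linear maps $G_q:\mathbf E\to\mathbb R^D$ and $H_q:\mathbb R^D\to\mathbf E$ of norm at most $\sqrt D$,

such that $\chi_q$ vanishes near each point of $K_j$ whenever $q\notin S_j$. Moreover, with $\pi=\sum_q\chi_q^2H_qG_qF$, we have on $K$

$$
\|L_i\chi\|\le C\tau^{-5},\qquad\|\pi-F\|_{\mathbf E}\le C\tau^{k-2},\qquad\|L_i\pi-L_iF\|_{\mathbf E}\le C\tau^{k-7}. \tag{3}
$$

*Proof. Step 1: a metric in which trajectories are slow.* Let $J_I=\tau^{|I|}L_IF$. For $\ell$ in the unit sphere of $\mathbf E^*$, define

$$
\sigma_\ell(x)=\Big(\tau^{2(k-2)}+\sum_{|I|\le k}\ell(J_I(x))^2\Big)^{1/2},\qquad\rho(x,z)=\max_\ell\left|\log\frac{\sigma_\ell(x)}{\sigma_\ell(z)}\right|.
$$

Then $\rho$ is a locally Lipschitz pseudometric. Choose $x_j\in K_j$. By (H2) and (H3), each $J_I$ varies by at most $C\tau^{k+1}$ on $K_j$. Since $\sigma_\ell\ge\tau^{k-2}$,

$$
\rho(x,x_j)\le C_1\tau^3\qquad(x\in K_j). \tag{4}
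$$

We have $L_iJ_I=J_{iI}/\tau$ for $|I|<k$, and $\|L_iJ_I\|_{\mathbf E}\le B_1\tau^k$ on $K$ for $|I|=k$. Hence

$$
|L_i\log\sigma_\ell|\le C/\tau \tag{5}
$$

on $K$. By compactness, (5) holds for all $\ell$ on a neighbourhood of $K$, with a larger $C$.

Let $\mathbf E_q$ be the span of the vectors $J_I(x_q)$, $|I|\le k$. Take an Auerbach basis of $\mathbf E_q$ and extend its dual functionals by the Hahn–Banach theorem. After padding with zeros, this gives $G_q$ and $H_q$ such that $P_q=H_qG_q$ is a projection onto $\mathbf E_q$.

If $\ell$ annihilates $\mathbf E_q$, then $\sigma_\ell(x_q)=\tau^{k-2}$. When $\rho(x,x_q)\le2$, it follows that $|\ell(J_I(x))|\le\mathrm e^2\tau^{k-2}$. By duality, $J_I(x)$ lies within $\mathrm e^2\tau^{k-2}$ of $\mathbf E_q$. Therefore

$$
\rho(x,x_q)\le2\quad\Longrightarrow\quad\|P_qJ_I(x)-J_I(x)\|_{\mathbf E}\le C\tau^{k-2}\quad(|I|\le k). \tag{6}
$$

*Step 2: few overlaps.* Let $\beta_1,\dots,\beta_N$ be independent exponential variables of rate $\gamma=\log(4N)$. With probability at least $3/4$, all of them are at most one. Put $t_0=(3+2C_1)\tau^3$ and

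$$
Y_q(x)=\beta_q-\rho(x,x_q),\qquad g_q=\max_{q'}Y_{q'}-Y_q,\qquad S_j=\{q:g_q(x_j)\le t_0\}.
$$

If $|S_j|>s$, then each of the $s$ largest values $Y_q(x_j)$ exceeds the $(s+1)$st by at most $t_0$. Condition on the set of indices of these $s$ values and on all the other values. The $s$ values are then independent, and by memorylessness each has density at most $\gamma$. Since $\gamma t_0\le C\tau$,

$$
\Pr(|S_j|>s)\le(\gamma t_0)^s\le\tau^{s/2}\le\frac1{2N}.
$$

We can thus fix the $\beta_q$ so that all $\beta_q\le1$ and all $|S_j|\le s$. For $q\in S_j$ we have $Y_q(x_j)\ge Y_j(x_j)-t_0\ge-t_0$, so $\rho(x_j,x_q)\le1+t_0$. By (4), the estimate (6) applies whenever $x\in K_j$ and $q\in S_j$.

*Step 3: smooth weights.* We have $|g_q(x)-g_q(z)|\le2\rho(x,z)$. By (5), $|L_ig_q|\le C/\tau$ almost everywhere near $K$. Mollification at a sufficiently small radius gives smooth $\tilde g_q$ with $|\tilde g_q-g_q|\le\tau^3$ and $|L_i\tilde g_q|\le C/\tau$ on $K$.

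Fix a smooth cutoff $\vartheta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $\tilde\chi_q=\vartheta(\tilde g_q/\tau^3)$ and $\chi=\tilde\chi/\|\tilde\chi\|$.

At $x\in K_j$ some $g_q$ vanishes, so $\|\tilde\chi(x)\|\ge1$. If $q\notin S_j$, then $g_q(x)>3\tau^3$ by (4), so $\tilde\chi_q$ vanishes near $x$. Hence $\|L_i\chi\|\le C\sqrt s\,\tau^{-4}\le C\tau^{-5}$. Finally, $\pi-F=\sum_q\chi_q^2(P_qF-F)$ and

$$
L_i(\pi-F)=\sum_q2\chi_q(L_i\chi_q)(P_qF-F)+\sum_q\chi_q^2(P_qL_iF-L_iF).
$$

The remaining bounds follow from (6) and the Cauchy–Schwarz inequality. ∎

Next we compress these local coordinates into $O(s)$ numbers. The encoder is a random embedding of a union of subspaces, as in compressed sensing [20]. The additional point is that a smoothed nearest-subspace decoder also recovers velocities.

**Lemma 2.** Under (H1)–(H3), there are $\hat n\le Cs$, a smooth map $m$ from a neighbourhood of $K$ to $\mathbb R^{\hat n}$, and a smooth map $p:\mathbb R^{\hat n}\to\mathbf E$ with the following properties. The last $n_y$ components of $m$ equal $h$, and $\|m\|,\|L_im\|\le C\tau^{-11}$ on $K$. Whenever $x\in K$ and $\|\xi-m(x)\|\le4\omega$,

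$$
\|p(\xi)-F(x)\|_{\mathbf E}\le C\tau^{k-2},\qquad\|\partial p(\xi)L_im(x)-L_iF(x)\|_{\mathbf E}\le C\tau^{k-7}, \tag{7}
$$

and $\|\partial p(\xi)\|,\|\partial^2p(\xi)\|\le\tau^{-C}$.

*Proof. Step 1: the encoder.* Let $\zeta(x)\in(\mathbb R^{1+D})^N$ have the blocks $\zeta_q=\chi_q^2\,(1,G_qF)$. Let $Z_j$ be the space of vectors supported on the blocks in $S_j$, and let $Z=\bigcup_jZ_j$. For $x\in K_j$, the vectors $\zeta(x)$ and $L_i\zeta(x)$ lie in $Z_j$ and have norm at most $C\tau^{-5}$.

Let $H$ be the linear map that applies $H_q$ to the last $D$ entries of block $q$ and adds the results. Then $H\zeta=\pi$, and $\|H\nu\|_{\mathbf E}\le C\tau^{-1}\|\nu\|$ for $\nu\in Z-Z$.

The set $Z-Z$ is a union of at most $N^2$ coordinate subspaces of dimension at most $\bar s=2s(D+1)$. Let $M_0$ have $r=8\bar s$ rows and independent entries, uniform on $[-1,1]$. Its norm on each of these subspaces is at most $\sqrt{r\bar s}\le C\tau^{-2}$.

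A unit vector $\nu\in Z-Z$ has an entry of modulus at least $\bar s^{-1/2}$. The entries of $M_0\nu$ are therefore independent with densities at most $\sqrt{\bar s}/2$, and

$$
\Pr(\|M_0\nu\|\le2\tau^3)\le(2\tau^3\sqrt{\bar s})^r\le\tau^r.
$$

The unit spheres of the subspaces have $\tau^6$-nets with at most $N^2\tau^{-7\bar s}<\tau^{-r}$ points in total. Hence some $M_0$ satisfies $\|M_0\nu\|>2\tau^3$ on all the nets. It then satisfies $\|M_0\nu\|\ge2\tau^3-C\tau^4\ge\tau^3$ on all the spheres. With $M=\tau^{-3}M_0$,

$$
\|\nu\|\le\|M\nu\|\le\tau^{-6}\|\nu\|\qquad(\nu\in Z-Z). \tag{8}
$$

Set $m=(M\zeta,h)$ and $\hat n=r+n_y$. The bounds on $m$ follow.

*Step 2: the decoder.* Write $\xi=(\xi^1,\xi^2)$ with $\xi^1\in\mathbb R^r$. Let $j(\xi)$ be the least index that minimises the distance from $\xi^1$ to $MZ_j$. Let $\hat\zeta(\xi)\in Z_{j(\xi)}$ be such that $M\hat\zeta(\xi)$ is the nearest point. Define $p$ as the mollification of $H\hat\zeta$ at radius $\omega$. It does not depend on $\xi^2$.

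Fix $x\in K$, and let $\mathcal B$ be the ball of radius $6\omega$ about $m(x)$. For $\xi\in\mathcal B$, both $M\zeta(x)$ and $M\hat\zeta(\xi)$ lie within $6\omega$ of $\xi^1$. By (8),

$$
\|\hat\zeta(\xi)-\zeta(x)\|\le12\omega. \tag{9}
$$

Thus, when $\|\xi-m(x)\|\le4\omega$,

$$
\|p(\xi)-\pi(x)\|_{\mathbf E}\le C\omega/\tau,\qquad\|\partial p(\xi)\|\le C\tau^{-3},\qquad\|\partial^2p(\xi)\|\le C\tau^{-5}/\omega.
$$

In view of (3), only the velocity estimate remains.

*Step 3: velocities.* Call $q$ *strong* if $\chi_q(x)^2>12\omega$. Let $\mathcal J$ be the set of indices $j$ for which $S_j$ contains every strong $q$. By (9), $j(\xi)\in\mathcal J$ for all $\xi\in\mathcal B$.

Let $\nu$ be supported on the strong blocks. Translation by $M\nu$ does not change the distance to any $MZ_j$ with $j\in\mathcal J$. If $\xi$ and $\xi+(M\nu,0)$ both lie in $\mathcal B$, they therefore select the same index, and

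$$
\hat\zeta(\xi+(M\nu,0))=\hat\zeta(\xi)+\nu.
$$

Apply this to small multiples of $\nu$ and mollify. We obtain the exact identity $\partial p(\xi)(M\nu,0)=H\nu$ whenever $\|\xi-m(x)\|\le4\omega$.

Now split $L_i\zeta(x)=\nu+\nu'$ into its strong blocks and the rest. Each remaining block has norm at most $C\chi_q(|L_i\chi_q|+\chi_q)$, with $\chi_q\le\sqrt{12\omega}$. Hence $\|\nu'\|\le C\sqrt\omega\,\tau^{-5}$, and $\nu'\in Z$. It follows that

$$
\|\partial p(\xi)L_im(x)-L_i\pi(x)\|_{\mathbf E}=\|\partial p(\xi)(M\nu',0)-H\nu'\|_{\mathbf E}\le C\tau^{-14}\sqrt\omega\le C\tau^{k-7}.
$$

Together with (3), this proves (7). ∎

We can now build an abstract system. It satisfies the $m$-relation exactly, and an analogue of the invariance equation for $p$ in [5] approximately, for all admissible inputs.

**Theorem 2.** Assume (H1)–(H3), and take $m$ and $p$ from Lemma 2. Let $\mathbf V$ be the closed $\omega$-neighbourhood of $m(K)$, and let $\kappa(\xi)$ consist of the last $n_y$ components of $\xi$. There is a smooth input-affine $\phi$, with inputs

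$$
v=(u,w)\in\mathbf U'=\mathbf U\times\{w\in\mathbb R^{\hat n}:\|w\|\le1\},
$$

for which the following statements hold.

(i) Requirement (R2) holds, and the first component of the link is $u$.

(ii) If $z\in K$, $\|\xi-m(z)\|\le\omega$ and $v\in\mathbf U'$, then

$$
\|\partial p(\xi)\phi(\xi,v)-L_uF(z)\|_{\mathbf E}\le C\tau^{k-8}. \tag{10}
$$

(iii) On $\mathbf V$ we have $\|\xi\|\le\tau^{-C}$, and $\phi$ and $p$ are $\tau^{-C}$-Lipschitz in $\xi$.

*Proof.* Define a norm on $\mathbb R^{\hat n}$ by

$$
\|\nu\|_\xi=\max\big\{\tau^{7-k}\|\partial p(\xi)\nu\|_{\mathbf E},\ \tau^{11}\|\nu\|\big\}.
$$

Suppose that $m(x)$ and $m(z)$ both lie within $4\omega$ of $\xi$. By (7), $\|F(x)-F(z)\|_{\mathbf E}\le C\tau^{k-2}$. Then (H2) gives $\|L_iF(x)-L_iF(z)\|_{\mathbf E}\le C\tau^{k-3}$. A second use of (7) yields

$$
\|L_im(x)-L_im(z)\|_\xi\le C. \tag{11}
$$

Choose a finite list of points of $K$ whose images form an $\omega$-net of $m(K)$. Let $x(\xi)$ be the first of these points whose image is nearest to $\xi$. Let $\phi_i$ be the mollification of $L_im(x(\cdot))$ at radius $\omega$. For $\xi\in\mathbf V$, the vector $\phi_i(\xi)$ is a convex combination of vectors $L_im(x)$ with $\|m(x)-\xi\|\le4\omega$. By (11),

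$$
\|\phi_i(\xi)-L_im(z)\|_\xi\le C\qquad\text{if }z\in K,\ \|\xi-m(z)\|\le\omega. \tag{12}
$$

By the bound on $\partial^2p$, there is $\omega_1=\tau^C\le\omega$ such that $\|\cdot\|_{\xi'}$ and $\|\cdot\|_\xi$ agree within a factor of two whenever $\xi\in\mathbf V$ and $\|\xi'-\xi\|\le\omega_1$. Partition $\mathbb R^{\hat n}$ into cubes of diameter $\omega_1/2$. On each cube, take the matrix given by John's theorem for the norm at its centre. Mollifying at radius $\omega_1/2$ gives a smooth $Q(\xi)\succ0$ with

$$
\tfrac14\,\nu^\top Q(\xi)\nu\le\|\nu\|_\xi^2\le4\hat n\,\nu^\top Q(\xi)\nu\qquad(\xi\in\mathbf V). \tag{13}
$$

Define

$$
\phi(\xi,v)=\sum_{i=0}^{n_u}u_i\phi_i(\xi)+C_2\,Q(\xi)^{-1/2}w.
$$

For $\|\xi-m(z)\|\le\omega$, the choice

$$
w=C_2^{-1}Q(\xi)^{1/2}\sum_iu_i\big(L_im(z)-\phi_i(\xi)\big) \tag{14}
$$

gives $\phi(\xi,v)=L_um(z)$. By (12) and (13), $\|w\|\le1$ if $C_2$ is large enough. Taking $\xi=m(z)$ proves (i).

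For an arbitrary $w$ with $\|w\|\le1$, the same estimates give

$$
\|\phi(\xi,v)-L_um(z)\|_\xi\le C\sqrt{\hat n}\le C/\tau.
$$

With (7), this proves (ii).

Within $\omega_1/2$ of $\mathbf V$, the maps $p,\phi_i,Q,Q^{-1}$ and their first derivatives are bounded by $\tau^{-C}$. This follows from Lemma 2 and the mollification bounds, and it implies the same for $Q^{-1/2}$. For two points of $\mathbf V$ at distance at most $\omega_1/2$, we integrate the derivative along the segment between them. For more distant points, we use the bounds on the values. This proves (iii). ∎

**Remark 2.** The constraint $\boldsymbol\xi\in\mathbf V$ never blocks an input $\mathbf u$. Given $\xi=m(z)+e$ with $\|e\|\le\omega$, formula (14) makes $m(\mathbf z(t))+e$ an admissible trajectory. The auxiliary input is used here: we do not claim that $w=0$ keeps the state in $\mathbf V$.

Taking $F$ to be the identity already gives abstractions under an exponential version of the stabilisability hypothesis in [5].

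**Corollary 1.** Let $K$ be compact, and let (H1)–(H3) hold for $F(x)=x$ with the Euclidean norm. Let $f_i$ and $h$ be globally $B_1$-Lipschitz. Suppose that a $C^1$ function $V$ and a locally Lipschitz feedback $u_{\rm s}$, which may take values outside $\mathbf U$, satisfy

$$
\|x-z\|^2\le V(z,x)\le B_1\|x-z\|^2,\qquad\|\partial_zV\|\le B_1\|x-z\|,
$$
$$
\partial_zV\,f(z,u)+\partial_xV\,f(x,u_{\rm s}(x,z,u))\le-\lambda V
$$

for all $x,z\in\mathbb R^n$ and $u\in\mathbf U$. Then the system of Theorem 2, with the interface $u_{\rm s}(x,p(\xi),u)$, satisfies (R1)–(R3) with $\varepsilon=\tau^{k-9}$, apart from the restriction $u_w\in\mathbf U$. The inequalities in (R1) hold for all $x\in\mathbb R^n$.

*Proof.* By (7) and (10), $\|\partial p\,\phi-f(p(\xi),u)\|\le C\tau^{k-8}$. Hence $V(p(\xi),x)$ satisfies $\dot V\le-\lambda V+C\tau^{k-8}\sqrt V$. Also, $\|\kappa(\xi)-h(x)\|_\infty\le C(\sqrt V+\tau^{k-2})$.

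For large $C_3$, the function $W=C_3(V+\tau^{2(k-8)})^{1/2}$ therefore dominates the output error. It satisfies $\dot W\le-\lambda W/2+C\tau^{k-8}$ and $W(m(x),x)\le C\tau^{k-8}$, which suffices for small $\tau$. ∎

### C. Achieving Both Requirements with Near-Minimal Order

Corollary 1 counts states even when the output cannot distinguish them. To obtain (1), we apply Theorem 2 to the map that sends a state to its future outputs. We return to the setting of Section II and impose Assumption 1. Put $\mu=\lambda/(k+2)$ and

$$
\Phi_\alpha(x)=\mathrm e^{\mu|\alpha|}\big(y_\alpha(x)-y_\alpha(x^\circ)\big),\qquad d_\mu(x,z)=\|\Phi(x)-\Phi(z)\|_\infty.
$$

On $K$ we have $\|L_I\Phi\|_\infty\le B$ for $|I|\le k+1$. The difference $|y_\alpha(x)-y_\alpha(z)|$ is bounded by both $d(x,z)$ and $B\mathrm e^{-\lambda|\alpha|}$. A weighted geometric mean of these bounds gives

$$
d\le d_\mu\le B\,d^{(k+1)/(k+2)}. \tag{15}
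$$

For two trajectories with a common input, concatenation of experiments gives

$$
d_\mu(\mathbf x(t),\mathbf z(t))\le\mathrm e^{-\mu t}d_\mu(\mathbf x(0),\mathbf z(0)). \tag{16}
$$

**Lemma 3.** Let Assumption 1 hold.

(i) For $x,z\in K$, $0<\tau\le1$ and $|I|\le k$,
$$
\tau^{|I|}\|L_I\Phi(x)-L_I\Phi(z)\|_\infty\le C\big(d_\mu(x,z)+\tau^{k+1}\big).
$$

(ii) For small $\delta$, $\log N(\delta)\le C\delta^{-1/k}\log^3(1/\delta)$.

*Proof.* Repeated integration along a trajectory from $x\in K$ gives the truncated Chen–Fliess expansion

$$
\Big\|\Phi(\mathbf x(t))-\sum_{|I|\le k}\mathcal S_I\,L_I\Phi(x)\Big\|_\infty\le Ct^{k+1}, \tag{17}
$$

where $\mathcal S_I=\int_{0<t_1<\dots<t_j<t}\mathbf u_{i_1}(t_1)\cdots\mathbf u_{i_j}(t_j)\,dt_1\cdots dt_j$ and $|\mathcal S_I|\le t^{|I|}$.

(i) Apply constant inputs $u^1,\dots,u^j$ in succession for times $t_1,\dots,t_j\in[0,\tau]$, starting from $x$ and from $z$. For each $\alpha$, the difference of the two sums in (17) is a polynomial of degree at most $k$ in $(t_1,\dots,t_j)$. By (16) and (17), it is bounded on $[0,\tau]^j$ by $d_\mu(x,z)+C\tau^{k+1}$.

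Its coefficient of $t_1\cdots t_j$ is the difference of the values of $L_{u^1}\cdots L_{u^j}\Phi_\alpha$ at $x$ and $z$. Rescale to $[0,1]^j$ and use the equivalence of norms on polynomials of degree at most $k$. This bounds the coefficient by $C\tau^{-j}(d_\mu(x,z)+\tau^{k+1})$. Since $\mathbf U$ has interior points, each $L_i$ is a fixed linear combination of operators $L_u$ with $u\in\mathbf U$. The claim follows.

(ii) We encode inputs by iterated integrals on subintervals, a standard device whose storage cost is studied in [21]. Let $T=\mu^{-1}\log(4B/\delta)$. By (16), every reachable state lies within $\delta/4$ in $d_\mu$ of a state reached from $x^\circ$ in time at most $T$.

Divide an input of duration at most $T$ into $\lceil T/\sigma\rceil$ equal pieces, where $\sigma\le1$. On each piece, round all $\mathcal S_I$, $|I|\le k$, to multiples of $\sigma^{k+1}$. If two inputs have the same rounded data, replace the pieces of one by those of the other, one at a time. By (16) and (17), each replacement moves the final state by at most $C\sigma^{k+1}$ in $d_\mu$.

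The total displacement is at most $CT\sigma^k$, which equals $\delta/2$ for $\sigma=(\delta/(2CT))^{1/k}$. Thus the reachable states fall into at most $(3\sigma^{-k-1})^{D\lceil T/\sigma\rceil}$ classes of $d$-diameter at most $\delta$. Taking closures preserves the diameters, because each $y_\alpha$ is continuous. ∎

The next theorem is the main result.

**Theorem 3.** Let Assumption 1 hold, and let $\theta=11/(k-9)$. There are positive constants $C,a_0,\varepsilon_0$, depending only on $k,B,\lambda,\mathbf U,n_y$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, the system $\Sigma$ has a smooth, input-affine, input-preserving, $\varepsilon^{-a_0}$-conditioned $\varepsilon$-abstraction of order

$$
\hat n\le C\big(1+\dim_{\varepsilon^{1+\theta}}\big),
$$

with $\eta=\mu/2$ in (R1). Consequently, (1) holds for every $a\ge a_0$.

If the output includes actuator states as in Theorem 1(ii), then (1) also holds for the least order over all interfaces, with $\dim_{C\varepsilon}$ in place of $\dim_{2\varepsilon}$.

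*Proof. Step 1: the abstract system.* Let $\tau=\varepsilon^{1/(k-9)}$ and $\delta=\tau^{k+2}=\varepsilon^{1+\theta}$. Cover $K$ by $N=N(\delta)$ nonempty subsets $K_j$ of $d$-diameter at most $\delta$. By (15), their $d_\mu$-diameters are at most $B\tau^{k+1}$. Lemma 3(ii) gives

$$
\log N\le C\tau^{-1-2/k}\log^3(1/\tau)\le\tau^{-2}.
$$

Choose a point in each $K_j$. For each pair of these points, choose an experiment that attains their $d_\mu$-distance within $\tau^{k+1}$. Let $A$ be the resulting finite set of experiments. Put $\mathbf E=(\mathbb R^A,\|\cdot\|_\infty)$ and $F=(\Phi_\alpha)_{\alpha\in A}$. Then

$$
\|F(x)-F(z)\|_\infty\le d_\mu(x,z)\le\|F(x)-F(z)\|_\infty+C\tau^{k+1}\qquad(x,z\in K). \tag{18}
$$

Conditions (H1) and (H3) hold, and (H2) follows from (18) and Lemma 3(i). Theorem 2 gives an abstract system that satisfies (R2) and has order $\hat n\le Cs\le C(1+\dim_\delta)$. We take the interface $u_w(\xi,x,(u,w))=u$, which is input-preserving.

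*Step 2: the simulation function.* Let

$$
\mathcal N(e)=\frac1\beta\log\sum_{\alpha\in A}2\cosh(\beta e_\alpha),
$$

with $\beta$ so large that $\|e\|_\infty\le\mathcal N(e)\le\|e\|_\infty+\tau^k$. This function is smooth, convex and 1-Lipschitz for $\|\cdot\|_\infty$. Define

$$
W(\xi,x)=\mathcal N\big(p(\xi)-F(x)\big)+C_4\tau^{k-2}.
$$

Fix $\xi\in\mathbf V$ and $x\in K$, and choose $z\in K$ with $\|\xi-m(z)\|\le\omega$. Write $e=p(\xi)-F(x)$ and $\Delta=d_\mu(x,z)$. By (7) and (18),

$$
\|e-(F(z)-F(x))\|_\infty\le C\tau^{k-2},\qquad|\mathcal N(e)-\Delta|\le C\tau^{k-2}. \tag{19}
$$

Since $\|\kappa(\xi)-h(x)\|_\infty\le\omega+\Delta$, the first inequality in (R1) holds for large $C_4$. Taking $\xi=m(x)$ and $z=x$ gives $W(m(x),x)\le C\tau^{k-2}\le\varepsilon$, which is (R3).

*Step 3: dissipation.* Fix $v=(u,w)\in\mathbf U'$, and let $g=L_uF(z)-L_uF(x)$. By (10),

$$
\dot W\le\partial\mathcal N(e)\,g+C\tau^{k-8}. \tag{20}
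$$

Let $\mathbf x$ and $\mathbf z$ be the trajectories from $x$ and $z$ under the constant input $u$. By Lemma 3(i) and (16), the second time derivative of $F(\mathbf z)-F(\mathbf x)$ has norm at most $C\tau^{-2}(\Delta+\tau^{k+1})$. At time $\sigma=\tau^3$, the difference itself has norm at most $\mathrm e^{-\mu\sigma}\Delta$. Taylor's formula and (19) therefore give

$$
\mathcal N(e+\sigma g)\le(\mathrm e^{-\mu\sigma}+C\sigma\tau)\Delta+C\tau^{k-2}.
$$

By convexity and (19), for small $\tau$,

$$
\partial\mathcal N(e)\,g\le\frac{\mathcal N(e+\sigma g)-\mathcal N(e)}{\sigma}\le-\frac\mu2\Delta+C\tau^{k-5}.
$$

Insert this into (20) and use $\Delta\ge W-C\tau^{k-2}$. Since $\varepsilon=\tau^{k-9}$, we obtain

$$
\dot W\le-\frac\mu2W+C\tau^{k-8}\le-\frac\mu2(W-\varepsilon).
$$

This proves (R1). By Theorem 2(iii), the abstraction is $\tau^{-C}$-conditioned, which defines $a_0$.

*Step 4: the lower bound.* For $\Lambda=\varepsilon^{-a}$ and $\varepsilon\le1/5$,

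$$
\log(1+4\Lambda^2/\varepsilon)\le(2a+2)\log(1/\varepsilon).
$$

Also, $\log(1/\varepsilon)\le2\log(1/(C\varepsilon))$ for small $\varepsilon$. Both lower bounds now follow from Theorem 1. ∎

The observable dimension can be bounded using any sufficiently regular predictor of the outputs. Such a predictor need not satisfy either ASHC requirement.

**Corollary 2.** Let Assumption 1 hold, let $\varepsilon$ be small, and put $\delta=\varepsilon^{1+\theta}$. Suppose that a map $\iota$ from the reachable states to a set $\mathcal Q$, not necessarily continuous, and functions $\hat y_\alpha:\mathcal Q\to\mathbb R$ satisfy

$$
|y_\alpha(x)-\hat y_\alpha(\iota(x))|\le\delta/3
$$

for all $\alpha$ and all reachable $x$. Then the order in Theorem 3 satisfies the following bounds.

(i) If $\mathcal Q$ lies in a ball of radius $\delta^{-b}$ in $\mathbb R^r$, with $b\ge0$ and $r\ge1$, and every $\hat y_\alpha$ is $\delta^{-b}$-Lipschitz, then $\hat n\le C(1+b)\,r$.

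(ii) If $\mathcal Q$ is finite, then $\hat n\le C\big(1+\log|\mathcal Q|/\log(1/\varepsilon)\big)$.

*Proof.* In case (i), cover $\mathcal Q$ by at most $(1+12\delta^{-2b-1})^r$ sets of diameter at most $\delta^{1+b}/3$. In case (ii), cover it by singletons. The closures of the preimages under $\iota$ cover $K$ and have $d$-diameter at most $\delta$. This bounds $N(\delta)$, and Theorem 3 applies. ∎

Consider a reduced-order model whose output error is at most $\delta/3$ for all inputs and times. It provides a map $\iota$: choose an input that reaches $x$, and record the state of the model under that input. If the model meets the size and sensitivity bounds in (i), then an abstraction of comparable order exists. In this sense, the exact $m$-relation and the simulation function together cost only a constant factor in the order.

## V. Illustrative Example

The designs in [1]–[3] reconstruct the concrete state as $P\xi$ for a matrix $P$. We show that this can be far from optimal, even for plants with the bilinear form of the converter model in [5].

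### A. System Modelling

Fix an integer $l\ge1$. Let $\mathbb R^n$ have an orthonormal basis $e_I$ indexed by the binary words of length at most $2l$. For $i\in\{0,1\}$, let $T_ie_I=e_{Ii}$ if $|I|<2l$, and $T_ie_I=0$ otherwise. Define

$$
A_i=-I_n+\log(I_n+T_i/2),\qquad E_i=\exp A_i=\mathrm e^{-1}(I_n+T_i/2),
$$
$$
\bar b=(E_1-I_n)^{-1}A_1e_\emptyset,\qquad \bar c=2^{-l/2}\sum_{|I|=l}e_{II}.
$$

With $A(u)=(1-u)A_0+uA_1$, the plant is

$$
\dot{\mathbf x}=A(\mathbf u)\mathbf x+\mathbf u\,\bar b,\qquad\mathbf y=\bar c^\top\mathbf x,\qquad\mathbf U=[0,1],\qquad x^\circ=0.
$$

We have $\|A_i+I_n\|\le\log2<1$, $\|\bar b\|\le4$ and $\|\bar c\|=1$. Proposition 1 therefore applies for every $k$, uniformly in $l$. We ask for the precision $\varepsilon=2^{-9l}$.

### B. Order of the Abstractions

Theorem 3 and Lemma 3(ii) give $\varepsilon$-abstractions of order at most $C\varepsilon^{-(1+\theta)/k}\log^2(1/\varepsilon)$. Since $k$ is arbitrary, order $\varepsilon^{-o(1)}$ is attainable as $l\to\infty$.

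For this plant, $d(x,z)=|x-z|_d$ for a seminorm on $\mathbb R^n$. It satisfies $|\bar c^\top x|\le|x|_d$ and $|E_ix|_d\le|x|_d$.

**Proposition 2.** Suppose that an $\varepsilon$-abstraction of this plant satisfies $W(\xi,x)\ge|P\xi-x|_d$ for some matrix $P$. Then $\hat n\ge\varepsilon^{-1/9}$.

*Proof.* By (R3), every point of $K$ lies within $\varepsilon$ of $\operatorname{Im}P$ in $|\cdot|_d$. For $I=i_1\cdots i_j$, write $E_I=E_{i_j}\cdots E_{i_1}$, and define $T_I$ in the same way.

Apply the inputs $1I$ and $0I$ from the origin, holding each letter for one unit of time. The final states differ by $E_Ie_\emptyset$. This vector therefore lies within $2\varepsilon$ of $\operatorname{Im}P$.

We have $T_i=2\mathrm eE_i-2I_n$ and $2\mathrm e+2<8$. For $|I|=l$, expanding $e_I=T_Ie_\emptyset$ gives $g_I\in\operatorname{Im}P$ with $|e_I-g_I|_d\le2\varepsilon8^l$. Since also $|T_ix|_d\le8|x|_d$,

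$$
|\bar c^\top T_{I'}(e_I-g_I)|\le2\varepsilon64^l=2^{1-3l}\qquad(|I|=|I'|=l).
$$

The matrix $(\bar c^\top T_{I'}e_I)$ is $2^{-l/2}$ times the identity of size $2^l$. The matrix $(\bar c^\top T_{I'}g_I)$ differs from it by at most $2^{1-2l}<2^{-l/2}$ in operator norm, so it is invertible. Its rank is at most $\hat n$, and hence $\hat n\ge2^l=\varepsilon^{-1/9}$. ∎

The hypothesis covers the usual choice $W^2=(P\xi-x)^\top R(P\xi-x)$, where $R\succeq\bar c\bar c^\top$ and $A(u)^\top R+RA(u)\preceq0$ for all $u\in\mathbf U$.

## VI. Conclusion

For input-affine plants with bounded inputs and smoothly fading memory, we have bounded the least order of a polynomially conditioned, input-preserving abstraction from both sides by the observable dimension (Theorems 1 and 3). The two bounds use the scales $2\varepsilon$ and $\varepsilon^{1+\theta}$, and $\theta$ tends to zero as the smoothness order increases. The construction satisfies the $m$-relation exactly and the other invariance equation approximately (Theorem 2).

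The results concern order and conditioning. The constants grow rapidly with $k$, and we do not bound the cost of computing or evaluating the abstraction. It remains open whether $\theta$ can be removed, and which quantity governs the order under arbitrary feedback interfaces when the output does not reveal the input.

## References

[1] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, 2009.

[2] B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, "From noisy data to hierarchical control: A model-order-reduction framework," arXiv:2603.25057, 2026.

[3] M. Zamani and M. Arcak, "Compositional abstraction for networks of control systems: A dissipativity approach," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[4] J. Fu, S. Shah, and H. G. Tanner, "Hierarchical control via approximate simulation and feedback linearization," in *Proc. Amer. Control Conf.*, 2013.

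[5] Z. Niu, A. Girard, and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[6] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Syst. Theory*, vol. 10, 1977.

[7] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, no. 6, 1984.

[8] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.

[9] G. J. Pappas and S. Simić, "Consistent abstractions of affine control systems," *IEEE Trans. Autom. Control*, vol. 47, no. 5, 2002.

[10] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, no. 10, 2008.

[11] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

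[12] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, no. 11, 1985.

[13] C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, and J. Teichmann, "Discrete-time signatures and randomness in reservoir computing," arXiv:2010.14615, 2020.

[14] E. Pinto de Moura, J. C. Robinson, and J. J. Sánchez-Gabites, "Embedding of global attractors and their dynamics," arXiv:1008.2329, 2010.

[15] M. D. Kvalheim and E. D. Sontag, "Autoencoding dynamics: Topological limitations and capabilities," arXiv:2511.04807, 2025.

[16] P. Wojtaszczyk, *Banach Spaces for Analysts*. Cambridge Univ. Press, 1991.

[17] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, no. 5, 2007.

[18] A. Bartels, W. Lück, and H. Reich, "Equivariant covers for hyperbolic groups," *Geom. Topol.*, vol. 12, 2008.

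[19] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," in *Proc. ACM Symp. Parallelism in Algorithms and Architectures*, 2015.

[20] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, 2009.

[21] E. Ferrucci, O. Perrée, and T. Lyons, "Concise $(\varepsilon,r)$-representations of a path," arXiv:2607.26281, 2026.
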